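\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\lfin}{\mathcal{L}_{\mathrm{fin}}}
\newcommand{\dual}[1]{\widetilde{#1}}
\newcommand{\msat}{\mathit{mSat}}
\newcommand{\post}{\mathit{post}}
\newcommand{\blk}{\mathit{blk}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\sE}{\exists^{\circ}}
\newcommand{\sA}{\forall^{\circ}}

\title{A Short Proof of Knowledge Compilation for\\
Quantification in Alternating Safety Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

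\begin{document}
\maketitle

\begin{abstract}
Akshay, Cantarella, Chakraborty, Finkbeiner, and Metzger eliminate a
propositional quantifier from an alternating safety automaton in two steps.
They apply a subset construction to a set $M$ that contains all conflicting
states, and then quantify each transition formula separately. The cost is
exponential only in $|M|$. We give a short and complete proof of this
compilation theorem. For the existential quantifier, we trace two clashing
literals back to a step that separated them, and observe that the construction
has no such step. The universal case follows by duality. The existential
theorem is proved for the original conflicts and the original construction.
The universal theorem is proved with both defined through the dual automaton,
and the two conflict detection algorithms are proved correct with a changed
test. Counterexamples show that the printed versions do need correction.
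\end{abstract}

\section{Introduction}

Reasoning about Linear Temporal Logic \citep{Pnueli77} usually starts with a
translation into automata, and for alternating automata this translation is
linear \citep{Vardi97}. Quantifiers over propositions, as in QPTL
\citep{SVW85}, are harder to accommodate. In a nondeterministic automaton, one
can quantify $p$ existentially in each transition separately. In an alternating
automaton this is unsound, because parallel branches may choose different
values for $p$. Consider
\begin{equation}\label{eq:example}
\delta(q_0)=q_1\wedge q_2,\qquad
\delta(q_1)=(p\wedge a)\vee(\neg p\wedge\neg a),\qquad
\delta(q_2)=(p\wedge\neg a)\vee(\neg p\wedge a).
\end{equation}
This automaton accepts nothing, yet it accepts everything after $p$ is
quantified state by state. The error disappears if $q_1$ and $q_2$ are first
merged into one state. The construction of \citet{MH84} merges all states that
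run in parallel, at a cost exponential in the whole automaton.

\citet{ACCFM26}, cited below as ACCFM, propose to merge only a set $M$ of
states that may be in \emph{conflict}. Their model is knowledge compilation for
Boolean circuits, where forms such as DNNF \citep{Darwiche01} and weak DNNF
\citep{ACGKS18} make quantification local. Automata that mix subset states with
ordinary states were used earlier for projection in variants of monadic
second-order logic \citep{FVZ13,CFVZ14}. The main result of ACCFM is that, for
safety automata and for either quantifier, a blow-up exponential in $|M|$
suffices (their Theorems~4 and~7, combined with two detection algorithms in
their Corollary~1). Their argument has two stages for each quantifier. They
first argue that conflict-free automata can be quantified state by state
(Theorems~3 and~6). They then assert that compilation keeps the states of $M$
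off parallel branches, or off alternative runs. We know of no other proof.

In this paper, we replace these four arguments by one. We do not try to show
that the compiled automaton is conflict-free, which is false in general.
Instead, we read an unfolding of the \emph{original} automaton off a run of the
compiled and quantified one. Where several copies of a state meet, we follow
just one of them, as in the standard construction of memoryless runs
\citep[see][]{KV01}. The definition of a conflict then says directly that this
unfolding never asks for both $p$ and $\neg p$. The only outside result in the
proof is complementation by dualization \citep{MS87}. Our contributions are as
follows.
\begin{itemize}
\item We prove the existential compilation theorem for every alternating safety
automaton and every set $M$ that contains both states of each conflict
(Theorem~\ref{th:exists}). The construction is that of ACCFM.
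\item We deduce the universal theorem, with conflicts and construction taken
from the dual automaton (Theorem~\ref{th:forall}). We also prove the detection
algorithms correct after one change to their test (Corollary~\ref{cor:main}).
\item We show that the universal theorem and the two algorithms are false as
printed (Section~\ref{sec:counter}). This explains our corrections and is not
needed for the proof.
\end{itemize}

\section{Preliminaries}

Let $\Sigma$ be a finite set of variables and $L_\Sigma$ its set of literals.
A \emph{letter} is a set that contains exactly one of $a,\neg a$ for each
$a\in\Sigma$. A \emph{word} is a sequence $w=w_0w_1\dots$ of letters. A letter
or word over $\Sigma\setminus\{p\}$ is \emph{extended} by adding $p$ or
$\neg p$ at each position. For a language $K$, the languages $\exists p.K$ and
$\forall p.K$ consist of the words with some extension in $K$ and with all
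extensions in $K$, respectively.

\textbf{Boolean formulas.}
Formulas are built with $\wedge,\vee,\true,\false$ from \emph{atoms}, which are
states and literals. We write $Y\models B$ if $B$ holds when exactly the atoms
in $Y$ are true. This is monotone in $Y$, and $\msat(B)$ denotes the family of
inclusion-minimal such sets. We put
$\exists p.B=B[p\mapsto1]\vee B[p\mapsto0]$ and
$\forall p.B=B[p\mapsto1]\wedge B[p\mapsto0]$, where $\neg p$ receives the
value opposite to that of $p$.

\textbf{Alternating automata.}
An \emph{alternating safety automaton} (ASA) $\A=(\Sigma,Q,q_0,\delta)$ assigns
to each state $q\in Q$ a formula $\delta(q)$ over $Q\cup L_\Sigma$. A
\emph{run} on $w$ is a sequence $R_0=\{q_0\},R_1,R_2,\dots$ of subsets of $Q$
such that
\[
w_i\cup R_{i+1}\models\delta(q)\qquad\text{for all $i$ and all $q\in R_i$.}
\]
The levels of a run tree form such a sequence, and every such sequence unravels
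into a run tree. A run is \emph{finite} if some $R_i$ is empty. The language
$\lang(\A)$ consists of the words that have a run, and $\lfin(\A)$ of those
that have a finite run.

\textbf{Duality.}
The dual $\dual B$ of a formula exchanges $\wedge$ with $\vee$, $\true$ with
$\false$, and each literal with its negation. The dual $\dual\A$ of an
automaton dualizes every transition formula. With the complementary condition
on infinite branches, it accepts the complementary language \citep{MS87}. For
safety, that condition forbids infinite branches, so K\"onig's lemma gives
\begin{equation}\label{eq:dual}
w\notin\lang(\A)\iff w\in\lfin(\dual\A).
\end{equation}
By De Morgan's laws, the members of $\msat(\dual B)$, with their literals
negated, are the minimal sets $C$ that meet every member of $\msat(B)$. By
minimality,
\begin{equation}\label{eq:private}
\text{each $x\in C$ has a set $X_x\in\msat(B)$ with $X_x\cap C=\{x\}$.}
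\end{equation}

\section{Normal Forms and Conflicts}

\begin{definition}[Normal Forms]
The automata $\sE p.\A$ and $\sA p.\A$ arise from $\A$ by replacing each
$\delta(q)$ with $\exists p.\delta(q)$ and $\forall p.\delta(q)$, respectively.
An automaton $\A'$ is an \emph{existential normal form} of $\A$ for $p$ if
$\lang(\sE p.\A')=\exists p.\lang(\A)$. It is a \emph{universal normal form} if
$\lang(\sA p.\A')=\forall p.\lang(\A)$.
\end{definition}

\begin{definition}[Unfolding]
An \emph{unfolding} of $\A$ is a graph grown from the root $(q_0,0)$ as
follows. Every vertex $(q,i)$ with $q\in Q$ picks one set
$X\in\msat(\delta(q))$ and has the successors $(x,i+1)$ for $x\in X$. Vertices
that carry a literal have no successors. The second component of a vertex is
its \emph{level}.
\end{definition}

\begin{definition}[Conflicts]\label{def:conflict}
Two distinct states $q,q'$ form an \emph{existential conflict} for $p$ if, for
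some $i$ and $n$, a single unfolding of $\A$ contains a path from $(q,i)$ to
$(p,n)$ and a path from $(q',i)$ to $(\neg p,n)$. A \emph{universal conflict}
of $\A$ is an existential conflict of $\dual\A$.
\end{definition}

The existential notion is that of ACCFM (Definitions~5 and~9). Insisting on
$q\neq q'$ only weakens the hypothesis of our theorems. For the universal
notion, ACCFM describe an unfolding in which a vertex keeps all literals
occurring in $\msat(\delta(q))$, and one state from each member that has a
state. Every universal conflict in our sense shows up in such an unfolding.
Indeed, where the dual unfolding picks $C$, take $x$ from the set $X_x$ of
\eqref{eq:private} for each state $x\in C$, and make all other choices
arbitrarily. So our results cover that notion too. Their formal Definition~7
also requires the set of kept states to be inclusion-minimal.
Section~\ref{sec:counter} shows that this requirement has to be dropped.

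\section{Knowledge Compilation for Safety Automata}

Fix an ASA $\A=(\Sigma,Q,q_0,\delta)$, a variable $p\in\Sigma$, and a set
$M\subseteq Q$.

\subsection{Existential Knowledge Compilation}

For $Y\subseteq Q$, let $\blk(Y)$ be the partition of $Y$ into the class
$Y\cap M$, if nonempty, and the singletons of the other states. The classes
that can arise are called \emph{blocks}. The ASA $\A_M$ has the blocks as its
states, the initial state $\{q_0\}$, and the transitions
\[
\delta_M(S)=\bigvee_{T\subseteq M}\Big(T\wedge\bigwedge_{q\in S}
\delta(q)[T\mapsto1,\ M\setminus T\mapsto0]\Big).
\]
Here the conjunct $T$ is a state of $\A_M$, except that $\emptyset$ is read as
$\true$, and each remaining state $r\notin M$ stands for $\{r\}$. This is the
construction of ACCFM, without the empty subset as a state. It has at most
$2^{|M|}+|Q\setminus M|$ states and total size $O(4^{|M|}|\A|)$. For a letter
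$\sigma$ and a set $\R$ of blocks,
\begin{equation}\label{eq:step}
\sigma\cup\R\models\delta_M(S)\iff
\text{some $Y\subseteq Q$ has $\blk(Y)\subseteq\R$ and
$\sigma\cup Y\models\delta(q)$ for all $q\in S$.}
\end{equation}
From left to right, take $Y=T\cup\{r\notin M\mid\{r\}\in\R\}$ for a satisfied
disjunct $T$. From right to left, take $T=Y\cap M$.

\begin{theorem}\label{th:exists}
Let $M$ contain both states of every existential conflict of the ASA $\A$ for
$p$. Then $\lang(\A_M)=\lang(\A)$ and
$\lang(\sE p.\A_M)=\exists p.\lang(\A)$. Both equations also hold with $\lfin$
in place of $\lang$.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, a run $(R_i)$ of $\A$ gives the run $(\blk(R_i))$ of
$\A_M$, and a run $(\R_i)$ of $\A_M$ gives the run $(\bigcup\R_i)$ of $\A$.
Both maps preserve finiteness. A run of $\A_M$ on an extension of $w$ is also a
run of $\sE p.\A_M$ on $w$. It remains to turn a run $(\R_i)$ of $\sE p.\A_M$
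on $w$ into a run of $\A$ on an extension of $w$, preserving finiteness.

For every $i$ and $S\in\R_i$, use \eqref{eq:step} to fix a letter $\sigma$
extending $w_i$ and a set $Y$ with $\blk(Y)\subseteq\R_{i+1}$, such that
$\sigma\cup Y\models\delta(q)$ for all $q\in S$. Call $\sigma$ and the members
of $\blk(Y)$ the \emph{parts} of $(S,i)$.

We grow an unfolding of $\A$ in which each vertex $(x,i)$ has a \emph{host}, a
set that contains $x$. The root has host $\{q_0\}$. A vertex $(q,i)$ with host
$S\in\R_i$ picks a member of $\msat(\delta(q))$ inside the set $\sigma\cup Y$
fixed for $(S,i)$. Each resulting vertex $(x,i+1)$ names any one of its
predecessors as its \emph{parent}. If the parent has host $S$, then the host of
$(x,i+1)$ is the part of $(S,i)$ that contains $x$. Thus, on level $i+1$,
states are hosted by members of $\R_{i+1}$, and literals by letters extending
$w_i$.

Suppose that $(p,n)$ and $(\neg p,n)$ both occur, and follow parents from each
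of them to the root. The hosts on these two paths agree on level $0$. They
differ on level $n$, since no letter contains both literals. So they agree on
some level $i$, say both are $S$, and on level $i+1$ the paths visit atoms $x$
and $y$ in different parts of $(S,i)$. If $i+1=n$, then $x$ and $y$ are
literals, and both lie in the part $\sigma$. If $i+1<n$, then $x$ and $y$ are
distinct states in conflict, and both lie in the part $Y\cap M$. Either way we
have a contradiction.

Hence the literals on each level $i+1$ lie in a single letter $w_i'$ extending
$w_i$. The sets $R_i$ of states on level $i$ then form a run of $\A$ on $w'$,
and $R_i$ is empty whenever $\R_i$ is.
\end{proof}

The automaton $\A_M$ may itself have conflicts. Let $\delta(q_0)=q_1\wedge q_2$,
$\delta(q_1)=r$, $\delta(q_2)=r\wedge s$,
$\delta(r)=(p\wedge a)\vee(\neg p\wedge b)$, and $\delta(s)=\true$. There is no
conflict, because the single vertex $(r,2)$ makes a single choice. So
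$M=\{r,s\}$ is allowed. In $\A_M$, however, the blocks $\{r\}$ and $\{r,s\}$ can
run in parallel and disagree on $p$, contrary to the assertion in the proof of
Theorem~4 of ACCFM. In our proof, only one of them hosts $(r,2)$.

\subsection{Universal Knowledge Compilation}

Let $\A^M$ be the dual of $(\dual\A)_M$. It has the same states as $\A_M$ and
obeys the same size bound. Reading $\emptyset$ as $\false$, its transitions are
\[
\delta^M(S)=\bigwedge_{T\subseteq M}\Big(T\vee\bigvee_{q\in S}
\delta(q)[T\mapsto0,\ M\setminus T\mapsto1]\Big).
\]

\begin{theorem}\label{th:forall}
Let $M$ contain both states of every universal conflict of the ASA $\A$ for $p$
(Definition~\ref{def:conflict}). Then $\lang(\A^M)=\lang(\A)$ and
$\lang(\sA p.\A^M)=\forall p.\lang(\A)$.
\end{theorem}

\begin{proof}
The dual of $\sA p.\A^M$ is $\sE p.(\dual\A)_M$. By \eqref{eq:dual} and
Theorem~\ref{th:exists} for $\dual\A$,
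\[
w\notin\lang(\sA p.\A^M)\iff w\in\lfin(\sE p.(\dual\A)_M)
\iff w\in\exists p.\lfin(\dual\A)\iff w\notin\forall p.\lang(\A).
\]
The same chain without quantifiers gives $\lang(\A^M)=\lang(\A)$.
\end{proof}

For $M=\emptyset$, the two theorems say that an ASA without conflicts of the
respective kind is its own normal form. Thus the first stage of the argument of
ACCFM is a special case.

\paragraph{Computing Conflicts.}
Let $G$ be the graph with an edge from each state $q$ to every atom occurring
in $\msat(\delta(q))$, and let
$\post(q)=\{X\cap Q\mid X\in\msat(\delta(q))\}$. Let $\lambda_k(q)$ be the set
of those literals among $p,\neg p$ that are reached from $q$ by a walk of
exactly $k+1$ edges. Then $\lambda_{k+1}(q)$ is the union of $\lambda_k(r)$ over
the successor states $r$ of $q$. So all the labelings $\lambda_k$ are found by
iterating until one repeats. Call distinct states $r,r'$ \emph{opposed} if
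$p\in\lambda_k(r)$ and $\neg p\in\lambda_k(r')$ for some $k$.

Let $M_\exists$ consist of all opposed states $r,r'$ that lie in a common
member of some $\post(s)$, together with all states reachable from them in $G$.
Define $M_\forall$ in the same way, with $r$ and $r'$ in two different members
of some $\post(s)$. These sets are what Algorithms~1 and~2 of ACCFM return once
their test for \emph{unequal} labels is replaced by the test for
\emph{opposed} states. In their notation, $\lambda_k(q)=\bigcup l[q,k]$.

\begin{corollary}\label{cor:main}
For every ASA $\A$ and variable $p$, the sets just defined satisfy
\[
\lang(\sE p.\A_{M_\exists})=\exists p.\lang(\A)
\qquad\text{and}\qquad
\lang(\sA p.\A^{M_\forall})=\forall p.\lang(\A).
\]
\end{corollary}

\begin{proof}
Given an existential conflict $q,q'$, extend its two paths back to the root. On
the first level where they differ, they visit states $r\neq r'$ from the one
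set picked by their common predecessor. These states are opposed and reach $q$
and $q'$, so $q,q'\in M_\exists$. For a universal conflict, argue in the same
way in $\dual\A$. By \eqref{eq:private}, the paths are walks in $G$ once their
literals are negated, and $r,r'$ lie in the different sets $X_r\cap Q$ and
$X_{r'}\cap Q$. So $q,q'\in M_\forall$. Now apply Theorems~\ref{th:exists}
and~\ref{th:forall}.
\end{proof}

Both results are again ASAs, so any quantifier prefix can be eliminated from
the inside out.

\section{Counterexamples}\label{sec:counter}

We now justify each point at which our statements differ from the printed ones.

\paragraph{The Detection Test.}
In \eqref{eq:example}, the states $q_1$ and $q_2$ have equal labels in every
round. So Algorithm~1 of ACCFM returns $\emptyset$, and state-wise
quantification gives the wrong language. Now change $\delta(q_0)$ to
$q_1\vee q_2$. The automaton then accepts every word, Algorithm~2 returns
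$\emptyset$, and $\sA p.\A$ accepts nothing.

\paragraph{The Universal Construction.}
The transition formulas printed in the proof of their Theorem~7 have a conjunct
in which all of $M$ is set to $0$. In the last example, with $q_1,q_2\in M$,
this conjunct is false at the initial state. The compiled automaton therefore
accepts nothing.

\paragraph{The Hypothesis on $M$.}
Two passages of ACCFM allow smaller sets $M$ than we do. The following bound
shows that no construction can work for those sets. Its counting argument is
the classical one for alternating automata \citep{CKS81}.

\begin{proposition}\label{prop:lower}
For every $n\geq1$ there are ASAs $\A_n$ and $\B_n$ over $\{a,p\}$ with $O(n)$
states such that $\forall p.\lang(\A_n)=\exists p.\lang(\B_n)$, and every
alternating B\"uchi automaton for this language has at least $2^n$ states.
\end{proposition}

\begin{proof}
Cut the values of $a$ into segments $x_0,x_1,\ldots\in\{0,1\}^n$, and those of
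$p$ into segments $y_0,y_1,\dots$. Let $K_n$ be the language in which
$x_j\neq x_0$ for all $j\geq1$. From the start of segment $j$, an ASA with
$O(n)$ states can compare $y_j$ with $x_j$ or with $y_{j+1}$. It chooses a
position, universally for equality and existentially for inequality, and
compares two bits, waiting $n$ steps if necessary. Let $\B_n$ check that
$x_0=y_0$ and that $y_j=y_{j+1}\neq x_{j+1}$ for all $j$. Let $\A_n$ check that
$x_0\neq y_0$ or $Z_0$, where $Z_j$ is the check ``$y_j\neq y_{j+1}$, or both
$x_{j+1}\neq y_{j+1}$ and $Z_{j+1}$''. Then $\A_n$ rejects exactly when
$x_0=y_0=\dots=y_j=x_j$ for some $j\geq1$. So both quantified languages equal
$K_n$.

For each nonempty $U\subseteq\{0,1\}^n$, fix a word $v_U$ whose set of segments
is $U$. For a segment $x$, we have $xv_U\in K_n$ if and only if $x\notin U$.
Whether an alternating B\"uchi automaton accepts $xv$ depends only on $x$ and
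on the set of states from which it accepts $v$. An automaton for $K_n$ with $m$
states thus has $2^m\geq2^{2^n}-1$, which gives $m\geq2^n$.
\end{proof}

The first passage is the minimality requirement in their Definition~7. Add to
$\A_n$ a state $s$ with $\delta(s)=s$, and a new initial state with the
transition $(a\wedge q_0\wedge s)\vee(\neg a\wedge s)$. The only minimal choice
at the root is $\{a,\neg a,s\}$. So their definition finds no conflict and
allows $M=\emptyset$. Yet the count above, with the prefixes $ax$, shows that
every universal normal form has at least $2^n$ states. Their Theorems~6 and~7
are therefore false under that requirement.

The second passage is a sentence before their Theorem~4, which asks only that
no conflict lie entirely outside $M$. Modify $\B_n$ to spend two steps on each
letter, by delaying every successor state by one step and replacing the literal
$\neg p$ with a new state whose transition is $p$. From a new initial state,
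run it in parallel with a three-state automaton that forbids $p$ from holding
at both positions $2i$ and $2i+1$, for every $i$. By monotonicity, the
existentially quantified language consists of the words whose even positions
spell a word of $K_n$. By the same count, it needs $2^n$ states. But only four
states can reach $\neg p$, and every conflict contains one of them. So it is
not enough for $M$ to contain one state of each conflict.

\section{Conclusion}

The compilation theorem for alternating safety automata rests on one
observation: two branches that later clash on $p$ are in conflict at every step
where they differ, so the partial subset construction never separates them.
Since the argument also preserves finite runs, duality gives the universal
case. We have not treated B\"uchi acceptance, where the choice of parents would
also have to respect the acceptance condition.

\end{document}
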